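# Minimax Ranking and Contextual Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ranking and contextual selection solves $m$ ranking-and-selection (R&S) problems off-line, keeps only the selected decisions, and assigns one of them to each new covariate. We determine how much this approach loses in the worst case.

First, consider any known covariate distribution and any convex, totally bounded class of mean functions. A random partition chosen before simulating, with one R&S problem per cell, matches the worst-case expected optimality gap of the best $m$-decision policy chosen with full knowledge of the means. This holds up to the R&S error and an arbitrarily small slack, with the worst case taken over all finite decision sets.

Second, for bounded covariates in $\mathbb R^q$ with known distribution, and Lipschitz means that are convex or have Lipschitz gradients, we construct a design whose expected gap exceeds that of real-time R&S by $O(m^{-2/q})$. The constant is free of the dimension, the covariate distribution, and the number of decisions, and the rate is unimprovable.

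Third, for bounded outputs, $p$ decisions, smoothness $1<s\le2$, and a fixed confidence level above $7/8$, this design selects a $\delta$-good decision using $O(p\,\delta^{-2-q/s})$ replications. This is minimax optimal among all simulation procedures, and fixed allocations need an extra factor of $\log p$.

Finally, for $q\ge3$ and $s=2$, the original nearest neighbor procedure has worst-case rate $m^{-1/(q-1)}$, and a matching classifier recovers $m^{-2/q}$ from the same database.

**Keywords:** simulation • ranking and selection • experiment design • minimax • quantization

## 1. Introduction

A retailer choosing an assortment for an arriving customer cannot wait for a simulation to finish. When the best decision depends on a covariate that is revealed at the last moment, the simulation has to be run beforehand and summarized in a form that can be consulted quickly (Hong and Jiang 2019). The usual summary is a metamodel of the mean performance of every decision.

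Keslin et al. (2022, 2025) propose a much smaller summary. Their method, ranking and contextual selection (R&CS), runs a standard ranking-and-selection (R&S) procedure at $m$ covariate values and stores the $m$ winners. A new covariate receives the winner of its nearest neighbor (NN). The method needs no model, accepts any R&S procedure, and performs well in their experiments.

Its efficiency has remained unexplained. A winner does not say by how much it won, which decision came second, or how performance changes nearby. One would therefore expect R&CS to be less accurate than a metamodel. The available design bound agrees with this expectation: it yields an optimality gap of order $m^{-1/q}$ in $q$ dimensions, whereas linear interpolation of smooth means has error of order $m^{-2/q}$.

We show that, with the right design, this loss disappears in the worst case. Our first contribution is an exact minimax theorem for convex, totally bounded classes of mean functions. When the number of decisions is unrestricted, knowing all the means does not improve the worst-case expected gap attainable with $m$ stored decisions. A suitable random partition of the covariate space already attains it, in the limit.

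Our second contribution is an explicit procedure, *balanced R&CS*. For smooth or convex means with bounded slopes, it is second-order accurate under every bounded covariate distribution. No separation between decisions is required, and the best decision may change arbitrarily often. For bounded outputs, smoothness between one and two, and a fixed confidence level above $7/8$, its total simulation effort is minimax optimal among all procedures, including fully sequential metamodeling.

Section 2 gives notation and reviews related work. Section 3 presents the procedure, and Section 4 develops the theory. Section 5 applies it to assortment optimization, and Section 6 discusses its limits. The longer proofs are in the Electronic Companion that follows Section 6.

## 2. Background

There are $p<\infty$ decisions. The covariate $X$ takes values in $\mathcal X$ and has distribution $\mathcal F$, which is known unless we say otherwise. Simulating decision $j$ at $x$ gives independent replications with mean $\mu_j(x)$. Write

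$$V(x)=\max_j\mu_j(x),\qquad \Delta_j(x)=V(x)-\mu_j(x).$$

An off-line experiment produces a policy $J$, which is then applied to an independent $X\sim\mathcal F$. Let $\Delta=\Delta_{J(X)}(X)$. We study the *expected gap* $\mathrm E\Delta$ and the expected probability of good selection (EPGS) guarantee

$$\Pr\{\Delta\le\delta\}\ge1-\alpha. \tag{1}$$

Both are *predesign* criteria, meaning that they average over the design, the simulation, and $X$. Throughout, $|\cdot|$ is the Euclidean norm and $B(r)$ is the closed ball of radius $r$ about the origin.

Shen et al. (2021) obtain (1) from metamodels when the means are linear. For Lipschitz means, Theorem 1 of Keslin et al. (2025) gives a pointwise version of (1) from a covering design, which has order $\delta^{-q}$ points. Their other theorems assess the gap of a random design without bounding its size.

The closest rate results for reusing optimizers are those of Lin et al. (2025) and the work they review. There the decision is continuous and the objective is strongly convex in the decision. The optimizer is then a smooth function of the covariate, and the gap is quadratic in the prediction error. Neither property holds in R&S. In contextual bandits, treating cells separately is the standard method for smoothness at most one (Rigollet and Zeevi 2010). Under margin conditions, higher smoothness has been exploited by regression across cells (Hu et al. 2022).

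The exponent $2/q$ is classical when the function to be approximated is *known*. It appears in polytope approximation (Dudley 1974, Bronshteyn and Ivanov 1975), channel quantization (Kartowsky and Tal 2017), and finite pricing menus (Bergemann et al. 2021). It also appears in the integration of smooth functions by stationary quantizers (Pagès 1998). Harbuzova et al. (2026) construct codebooks that serve many quadratic losses at once for a Gaussian source. In our setting $V$ is unknown and nonsmooth, $\mathcal F$ may concentrate near its kinks, and only winners are retained.

We prove the following results.

i. Over any convex, totally bounded class of means, random partitions have the same minimax expected gap as clairvoyant $m$-decision policies (Theorem 1).

ii. For bounded covariates and means of one-sided smoothness $1<s\le2$, balanced R&CS is within $O(m^{-s/q})$ of real-time R&S (Theorem 2). The rate $m^{-2/q}$ cannot be improved even for affine means (Proposition 1).

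iii. With bounded outputs and fixed $\alpha<1/8$, balanced R&CS attains the minimax simulation effort for (1) over that class, in both $p$ and $\delta$ (Theorem 3).

iv. For $q\ge3$ and $s=2$, the original procedure is second-order accurate under bounded densities but not in general. A change of classifier repairs this without knowledge of $\mathcal F$ (Theorems 4 and 5).

## 3. Balanced R&CS Procedure

Suppose $\mathcal X\subset B(\rho)$, and let $\Pi$ be the Euclidean projection onto $B(\rho)$. The procedure in Figure 1 builds several partitions of $\mathcal X$, picks one at random, and samples one design point from each of its cells. Building the partitions requires expectations under $\mathcal F$, which we take to be exact, but no simulation.

**Figure 1.** Balanced R&CS

> **Off-line Setup Procedure**
>
> 1. *Partitions.* Set $T=\lceil m^{2/q}\rceil$ and $w_1(x)\equiv0$. For $t=1,\dots,T$:
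>
>    (a) Let $y_t(x)=x+w_t(x)$. Choose centers $z_{t1},\dots,z_{tm}$ that make $D_t=\mathrm E\min_i|y_t(X)-z_{ti}|^2$ small, for example by $k$-means clustering.
>
>    (b) Let $c_t(x)$ be the index of the center nearest to $y_t(x)$, with ties going to the smallest index.
>
>    (c) Store the centroids $\bar x_{ti}=\mathrm E[X\mid c_t(X)=i]$, and let $r_t(x)=x-\bar x_{t,c_t(x)}$.
>
>    (d) Let $w_{t+1}(x)=\Pi\big(w_t(x)+r_t(x)/2\big)$.
>
> 2. *Database.* Draw $\tau$ uniformly from $\{1,\dots,T\}$. For each cell $\{c_\tau=i\}$, draw $X_i$ from $\mathcal F$ conditioned on that cell, run R&S at $X_i$, and store the selection $R(X_i)$.
>
> **Online Classification Procedure**
>
> 1. Given $X$, compute $i=c_\tau(X)$ by running the recursion with the stored centers and centroids.
> 2. Return $J(X)=R(X_i)$.

Cells of probability zero receive arbitrary centroids and decisions. The online step takes $O(Tmq)$ operations.

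To see the purpose of Step 1, let $X'$ be the design point that serves $X$. Sampling within cells makes $X'$ and $X$ identically distributed, so $\mathrm EV(X')=\mathrm EV(X)$ however rough $V$ is. What remains is the change in the selected decision's mean between $X'$ and $X$.

That change is of first order if a design point tends to serve covariates lying on one side of it. The vector $w_t(x)$ records the accumulated imbalance at $x$, and clustering $x+w_t(x)$ keeps it from growing. Averaged over $\tau$, a typical point is then almost at the centroid of the covariates it would serve.

The procedure raises three questions.

- Could an adaptive design, or a classifier that uses the sample means, make better use of $m$ stored decisions? Theorem 1 and Proposition 1 limit the possible gain.
- Could a method that does not store winners use fewer replications? Theorem 3 addresses this.
- Is random sampling with an NN classifier already enough? Theorems 4 and 5 show when it is, and what to do otherwise.

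## 4. Supporting Theory

### 4.1. A Spectrum of Procedures

We compare three kinds of procedures.

- **Oblivious.** A possibly random partition into $m$ cells is fixed before simulating, and one R&S problem determines the decision for each cell.
- **Clairvoyant.** All means are known, but the policy may use only $m$ decisions, chosen before $X$ is observed. This benchmark dominates every method that classifies into a database of size $m$, whatever its design or classifier.
- **Unrestricted.** Covariate–decision pairs are simulated one at a time, each chosen using all earlier outputs. The procedure stops when it chooses and returns any policy.

Section 4.2 compares the first kind with the second. Sections 4.3 and 4.4 quantify the first and compare it with the third.

### 4.2. Oblivious Designs Match Clairvoyant Ones

In this subsection, $\mathcal X$ may be any measurable space.

**Assumption 1 (Convex Model Class).** *The class $\mathcal C$ of possible mean functions is a nonempty convex set of bounded measurable functions that is totally bounded in the supremum norm.*

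Examples on compact subsets of $\mathbb R^q$ include bounded linear models, Hölder balls of any order, and uniformly bounded, uniformly Lipschitz convex functions.

An *instance* is a nonempty finite set $K\subset\mathcal C$, listing the means of the decisions. Let $V_K=\max_{\mu\in K}\mu$. The clairvoyant gap and its worst case are

$$e_m(K)=\min_{M\subset K,\ 1\le|M|\le m}\mathrm E[V_K(X)-V_M(X)],\qquad e_m^\star=\sup_K e_m(K).$$

A partition is a measurable map $c:\mathcal X\to\{1,\dots,m\}$. The *pooled problem* of a cell is the ordinary R&S problem in which each replication draws its own covariate from $\mathcal F$ conditioned on that cell. If all pooled problems are solved correctly, the expected gap is

$$G(c,K)=\mathrm EV_K(X)-\sum_{i=1}^m\max_{\mu\in K}\mathrm E\big[\mu(X)\mathbf 1\{c(X)=i\}\big].$$

If each pooled problem is instead solved with expected gap at most $\varepsilon$, this quantity increases by at most $\varepsilon$.

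**Theorem 1.** *Under Assumption 1, for every $\mathcal F$ and every $m$,*

$$\inf_{Q}\ \sup_K\ \mathrm E_{c\sim Q}\,G(c,K)=e_m^\star, \tag{2}$$

*where $Q$ ranges over finitely supported distributions on partitions and $K$ over all instances. Moreover, for every $p$,*

$$\sup_{|K|\le p}e_m(K)\ge e_m^\star-e_p^\star. \tag{3}$$

Thus, knowledge of the means has no worst-case value when the number of decisions is unrestricted. With at most $p$ decisions, it improves the worst case by at most $e_p^\star$.

**Proof.** Every partition uses at most $m$ decisions, so $G(c,K)\ge e_m(K)$. Partitioning according to the best member of an optimal $M$ gives equality. Hence

$$\min_cG(c,K)=e_m(K), \tag{4}$$

and the left side of (2) is at least $e_m^\star$.

For the converse, we use the fact that a mixture of instances is equivalent to a single instance. Given instances $K_1,\dots,K_n$ and a probability vector $\pi$, let

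$$K_\pi=\Big\{\sum_k\pi_k\mu^{(k)}:\ \mu^{(k)}\in K_k\text{ for each }k\Big\}.$$

This set is finite, and it lies in $\mathcal C$ by convexity. A linear functional is maximized over $K_\pi$ by maximizing it over each $K_k$ separately. Applying this to evaluation at $x$ and to integration over a cell gives

$$G(c,K_\pi)=\sum_k\pi_kG(c,K_k). \tag{5}$$

Fix $\eta>0$. Take a finite $\eta/4$-net in $\mathcal C$, and let $K_1,\dots,K_n$ be its nonempty subsets. Let $\mathcal S\subset\mathbb R^n$ be the convex hull of the vectors $(G(c,K_k))_{k\le n}$ as $c$ varies.

Suppose $\mathcal S$ misses the open orthant $\{v:\ v_k<e_m^\star+\eta/2\text{ for all }k\}$. Separating these two convex sets gives a probability vector $\pi$ with $\langle\pi,v\rangle\ge e_m^\star+\eta/2$ on $\mathcal S$. By (4) and (5), $e_m(K_\pi)\ge e_m^\star+\eta/2$, a contradiction. Hence some finitely supported $Q$ satisfies $\mathrm E_QG(c,K_k)<e_m^\star+\eta/2$ for all $k$.

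For an arbitrary $K$, replace each member by a net point within $\eta/4$. Each of the two terms of $G$ changes by at most $\eta/4$, so $\mathrm E_QG(c,K)\le e_m^\star+\eta$. This proves (2).

Finally, if $M$ attains $e_p(K)$, then $e_m(K)\le e_p(K)+e_m(M)$. Taking suprema gives (3). ∎

The theorem resembles the optimality of nonadaptive methods for linear problems (Traub et al. 1988), although selection is nonlinear in the means. Using duality to obtain one geometric structure that serves many test objects is also familiar from range searching (Chazelle and Welzl 1989). Identity (5) is what makes the present result exact.

### 4.3. Second-Order Accuracy for Every Covariate Distribution

Theorem 1 gives neither a practical construction nor a rate. We now obtain both, with each R&S problem posed at a single covariate value.

**Assumption 2 (Bounded Covariates).** *$\mathcal X$ is a closed subset of $B(\rho)\subset\mathbb R^q$.*

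**Assumption 3 (One-Sided Smoothness).** *There are $s\in(1,2]$, $L>0$, $\kappa\ge0$, and measurable maps $g_j:\mathcal X\to B(L)$ such that, for all $j$ and all $x,x'\in\mathcal X$,*

$$\mu_j(x)\ge\mu_j(x')+\langle g_j(x'),x-x'\rangle-\frac\kappa2|x-x'|^s.$$

On a convex domain, this holds for means with bounded gradients that are Hölder of order $s-1$. It also holds, with $\kappa=0$, for all convex $L$-Lipschitz means, differentiable or not.

**Assumption 4 (Selection).** *The R&S runs use independent randomness, and the law of the selection $R(x)$ made at a design point $x$ depends on the design only through $x$.*

Define $\varepsilon_R=\mathrm E\,\Delta_{R(X)}(X)$. This is the expected gap we would incur if there were time to run the R&S procedure online.

**Lemma 1.** *Under Assumption 2, the centers in Step 1(a) can be chosen so that $D_t\le16\rho^2m^{-2/q}$.*

This is a standard quantization bound, proved in EC.1. Now define the *imbalance* and the *spread* of the partitions by

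$$a=\mathrm E\Big|\frac1T\sum_{t=1}^Tr_t(X)\Big|,\qquad b=\frac1T\sum_{t=1}^T\mathrm E|r_t(X)|^2.$$

A single residual $r_t$ typically has size $m^{-1/q}$. The next lemma shows that their average has size $m^{-2/q}$.

**Lemma 2.** *Under Assumption 2, for any choice of centers,*

$$\rho a+\frac b4\le\frac{\rho^2}T+\frac1{2T}\sum_{t=1}^TD_t.$$

*With the centers of Lemma 1, $a\le9\rho m^{-2/q}$ and $b\le36\rho^2m^{-2/q}$.*

The proof combines the analysis of projected online gradient steps (Zinkevich 2003) with the change of variables $x\mapsto x+w$ of Minty (1962).

**Proof.** Fix $x$ and $u\in B(\rho)$. Because $\Pi$ is nonexpansive and fixes $u$,

$$|w_{t+1}-u|^2\le|w_t-u|^2+\langle w_t-u,r_t\rangle+\tfrac14|r_t|^2.$$

Sum over $t$, use $w_1=0$, and maximize over $u$ to obtain

$$\rho\Big|\sum_tr_t(x)\Big|\le\rho^2+\sum_t\Big(\langle w_t(x),r_t(x)\rangle+\tfrac14|r_t(x)|^2\Big). \tag{6}$$

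Now evaluate all functions at $X$, and let $\tilde w_t=w_t-\mathrm E[w_t\mid c_t]$. Because $\mathrm E[r_t\mid c_t]=0$,

$$\mathrm E\langle w_t,r_t\rangle=\mathrm E\langle\tilde w_t,r_t\rangle\le\tfrac12\mathrm E|\tilde w_t+r_t|^2-\tfrac12\mathrm E|r_t|^2.$$

Here $\tilde w_t+r_t=y_t-\mathrm E[y_t\mid c_t]$. Conditional means minimize squared error, so $\mathrm E|\tilde w_t+r_t|^2\le D_t$. Taking expectations in (6) and dividing by $T$ proves the first claim. Under Lemma 1, its right side is at most $9\rho^2m^{-2/q}$. ∎

**Theorem 2.** *Under Assumptions 2–4, for every $\mathcal F$, $p$, and $m$, balanced R&CS satisfies*

$$\mathrm E\Delta\le\varepsilon_R+La+\frac\kappa2(2b)^{s/2}. \tag{7}$$

*With the centers of Lemma 1,*

$$\mathrm E\Delta\le\varepsilon_R+\gamma_m,\qquad \gamma_m=9L\rho\,m^{-2/q}+36\kappa\rho^sm^{-s/q}. \tag{8}$$

**Proof.** Let $X'=X_{c_\tau(X)}$ and $J=R(X')$. Given $\tau$ and the cell containing $X$, the points $X$ and $X'$ are independent draws from that cell. It follows that $X'\sim\mathcal F$ for every value of $\tau$, so $X'$ is independent of $\tau$. It also follows that

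$$\mathrm E[X'-X\mid X',\tau]=r_\tau(X'),\qquad \mathrm E|X-X'|^2=2b.$$

Because $X'\sim\mathcal F$, we have $\mathrm EV(X)=\mathrm EV(X')$ and $\mathrm E\Delta_J(X')=\varepsilon_R$. Let $\bar g(x)=\mathrm E\,g_{R(x)}(x)$, so that $|\bar g|\le L$. Assumptions 3 and 4 give

$$\mathrm E\Delta-\varepsilon_R=\mathrm E[\mu_J(X')-\mu_J(X)]\le\mathrm E\langle\bar g(X'),X'-X\rangle+\frac\kappa2\mathrm E|X-X'|^s.$$

By the independence of $X'$ and $\tau$, the first term on the right equals

$$\mathrm E\Big\langle\bar g(X'),\frac1T\sum_tr_t(X')\Big\rangle\le La.$$

Jensen's inequality bounds the second term by $\frac\kappa2(2b)^{s/2}$. This proves (7), and Lemma 2 gives (8). ∎

The proof uses no continuity of $\bar g$, which is why the number and shape of the decision boundaries do not matter. The design does not depend on $s$, $L$, or $\kappa$. The quantities $a$ and $b$ can be computed before any simulation is run.

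**Corollary 1.** *In the setting of (8), suppose $\Pr\{\Delta_{R(x)}(x)\le\delta_R\}\ge1-\alpha_R$ for every $x$. Then*

$$\Pr\{\Delta>\delta\}\le\alpha_R+(\delta_R+\gamma_m)/\delta.$$

**Proof.** For the analysis, replace each selection whose gap exceeds $\delta_R$ by a best decision at its design point. The modified selection rule satisfies Assumption 4 and has $\varepsilon_R\le\delta_R$. It changes the online decision with probability at most $\alpha_R$. Apply (8) and Markov's inequality to the modified rule. ∎

For $s=2$ and fixed $\alpha$, guarantee (1) therefore needs only $O(\delta^{-q/2})$ R&S problems. This is the square root of the size of the covering design, although that design gives a pointwise guarantee. No further improvement is possible in the worst case.

**Proposition 1.** *Let $\mathcal F$ be uniform on $B(\rho)$. For every $m$ and $q$, there is an instance with at most $12^qm$ affine means, with slopes in $B(L)$, on which every policy using at most $m$ decisions has expected gap at least $\frac18L\rho\,m^{-2/q}$.*

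The proof is in EC.2. Thus, for affine or convex means and exact selection, the best worst-case gap over covariate distributions and decision sets lies between $\frac18$ and $9$ times $L\rho m^{-2/q}$. This holds in every dimension and for every design size.

### 4.4. Optimality Among All Simulation Procedures

We now count replications and drop the restriction to $m$ decisions. Call a procedure *valid* if it satisfies (1) for every instance with $p$ decisions, outputs in $[0,1]$, and means satisfying Assumption 3.

**Theorem 3.** *Fix $q\ge1$, $s\in(1,2]$, $L,\kappa,\rho>0$, and $\alpha\in(0,1/8)$. There are constants $c,C,\delta_0>0$, depending only on these quantities, such that the following hold for all $p\ge2$ and $\delta\le\delta_0$.*

*(i) For every $\mathcal F$ satisfying Assumption 2, balanced R&CS with median elimination as its R&S procedure is valid using at most $Cp\,\delta^{-2-q/s}$ replications.*

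*(ii) If $\mathcal F$ is uniform on the cube inscribed in $B(\rho)$, every valid unrestricted procedure uses at least $cp\,\delta^{-2-q/s}$ replications in expectation on some instance.*

*(iii) For the same $\mathcal F$, every valid procedure that fixes all its covariate–decision pairs before seeing any output uses at least $c\,p\log p\,\delta^{-2-q/s}$ replications.*

The proof is in EC.3. By part (ii), sharing simulation data across design points can save at most a constant factor in the worst case. By part (iii), for large $p$, balanced R&CS has a smaller worst-case cost than any metamodel fitted to a fixed allocation.

### 4.5. Randomly Sampled Databases

We return to the database of Keslin et al. (2025), in which $X_1,\dots,X_m$ are independent draws from $\mathcal F$. In this subsection, $\mathcal F$ need not be known.

#### 4.5.1. The Nearest Neighbor Classifier

Let $\bar\varepsilon_R=\sup_x\mathrm E\Delta_{R(x)}(x)$ and $\Lambda=L\rho+\kappa\rho^2$. The positive constants $C_q$ and $c_q$ depend only on $q$.

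**Theorem 4.** *Let $q\ge3$, and let Assumptions 2–4 hold with $s=2$. R&CS with a random design and the Euclidean NN classifier has the following properties.*

*(i) For every $\mathcal F$, $\ \mathrm E\Delta\le2\bar\varepsilon_R+C_q\Lambda\,m^{-1/(q-1)}$.*

*(ii) If $\mathcal F$ has a density bounded by $\bar f\rho^{-q}$, then $\mathrm E\Delta\le2\bar\varepsilon_R+C_q(1+\bar f^2)\Lambda\,m^{-2/q}$.*

*(iii) For every $m$, there are a distribution $\mathcal F$ and two linear means for which $\mathrm E\Delta\ge c_qL\rho\,m^{-1/(q-1)}$, even with exact selection.*

The proof is in EC.4. Part (ii) shows that the original procedure is already second-order accurate under bounded densities. Parts (i) and (iii) identify its exact worst-case rate, which is slower than that of balanced R&CS.

#### 4.5.2. The Matching Classifier

Balance can also be imposed online. Let $n=m+1$, and write $X_n=X$ for the new covariate. Among doubly stochastic $n\times n$ matrices $W$ with zero diagonal, minimize the convex function

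$$\Phi(W)=\frac\rho n\sum_i\Big|\sum_kW_{ki}(X_i-X_k)\Big|+\frac1{4n}\sum_{k,i}W_{ki}|X_i-X_k|^2.$$

Take the minimizer of least Frobenius norm. Using Birkhoff's theorem, draw a permutation $\sigma$ with $\Pr\{\sigma(k)=i\}=W_{ki}$. Perform this draw after a uniformly random relabeling, so that all $n$ points are treated alike. The *matching classifier* returns $R(X_{\sigma(n)})$.

The objective is related to barycentric transport costs (Gozlan et al. 2017) and penalized synthetic controls (Abadie and L'Hour 2021). The program must be solved for each new covariate.

Let $\Gamma_k=\Delta_{R(X_{\sigma(k)})}(X_k)$. The $m-1$ gaps with $k\ne n$ and $\sigma(k)\ne n$ involve only design points. We call them the *internal gaps*.

**Theorem 5.** *Let $q\ge3$, let $m$ be odd, and let Assumptions 2–4 hold. For every $\mathcal F$, the matching classifier satisfies*

$$\mathrm E\Delta\le\varepsilon_R+48L\rho\,m^{-2/q}+96\kappa\rho^sm^{-s/q}.$$

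*If also $m+1\ge2/\alpha$, then with probability at least $1-\alpha$, $\Delta$ is at most the $\lceil(1-\alpha)(m+1)\rceil$th smallest internal gap.*

The proof is in EC.5. The second statement provides a postexperiment assessment with the same minimum design size as Theorem 2 of Keslin et al. (2025), namely 39 for 95% coverage. Like that theorem, it uses the true gaps at the design points.

## 5. Illustration

Consider the assortment model of Keslin et al. (2025). Write the mean utility of product $i$, relative to no purchase, as $u_i+\langle\beta_i,x\rangle$. The click-through rate of assortment $\mathcal A$ is

$$\mu_{\mathcal A}=1-e^{-\ell},\qquad \ell(x)=\log\Big(1+\sum_{i\in\mathcal A}e^{u_i+\langle\beta_i,x\rangle}\Big).$$

Suppose $|\beta_i|\le\beta$ for all $i$. Then $\ell$ is convex and $|\nabla\ell|\le\beta\mu_{\mathcal A}$. Therefore,

$$|\nabla\mu_{\mathcal A}|\le\beta\mu_{\mathcal A}(1-\mu_{\mathcal A})\le\frac\beta4,\qquad \nabla^2\mu_{\mathcal A}\succeq-\beta^2\mu_{\mathcal A}^2(1-\mu_{\mathcal A})I\succeq-\frac{4\beta^2}{27}I.$$

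Assumption 3 holds with $s=2$, $L=\beta/4$, and $\kappa=4\beta^2/27$. It is preserved by averaging, so it also holds for mixed logit models with the same coefficient bound, which typically do require simulation. Theorem 2 gives

$$\mathrm E\Delta\le\varepsilon_R+\Big(\frac94\beta\rho+\frac{16}3\beta^2\rho^2\Big)m^{-2/q}.$$

The second term does not depend on the catalog size, the display capacity, or any other constraint on assortments. It also requires no density, which matters because the covariates in that application are derived from binary features.

## 6. Discussion

Under the conditions above, treating contextual selection as classification has a stronger justification than convenience. Oblivious partitions match clairvoyant databases in the worst case. Up to smoothness two, independent R&S runs on a balanced design also match the best possible order of simulation effort. These runs need no coordination, so the parallelism of R&CS is retained.

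The results have limits. They are minimax statements, and adaptive methods can be much better on an instance with a few well-separated decisions. The guarantees are predesign rather than pointwise. Theorem 3 is sharp in $p$ and $\delta$, but we do not claim that its dependence on $\alpha$ is sharp. We report no numerical experiments, and the constants in (8) are conservative, so (7) is preferable for small designs.

Proposition 1 shows that, with enough decisions, smoothness beyond two cannot improve the worst-case rate of a database of winners. The exact cost of keeping only winners when the means are smoother and $p$ is moderate remains open. So does the question of whether a deterministic partition can attain (8).

## Electronic Companion

### EC.1. Proof of Lemma 1

The vector $y_t(X)$ lies in $B(2\rho)$. For $q=1$, use the midpoints of $m$ equal intervals.

For $q\ge2$, draw $z_1,\dots,z_m$ independently and uniformly from $B(2\rho)$. Fix $y\in B(2\rho)$ and $\theta\in[0,1]$. The set $(1-\theta)y+\theta B(2\rho)$ lies in $B(2\rho)$, has probability $\theta^q$, and is within distance $4\rho\theta$ of $y$. Hence $(|y-z_i|/4\rho)^q$ is stochastically no larger than a uniform variable on $[0,1]$, and

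$$\mathrm E\min_i(|y-z_i|/4\rho)^q\le1/(m+1).$$

Jensen's inequality gives $\mathrm E\min_i|y-z_i|^2\le16\rho^2m^{-2/q}$. Averaging over $y=y_t(X)$ shows that some choice of centers attains the bound. ∎

### EC.2. Proof of Proposition 1

Let $\epsilon=m^{-1/q}/4$. Take an $\epsilon\rho$-net $Z\subset B(\rho)$ with at most $(3/\epsilon)^q=12^qm$ points. For $z\in Z$, define

$$\mu_z(x)=\frac L\rho\Big(\langle z,x\rangle-\frac{|z|^2}2\Big).$$

Then

$$\Delta_z(x)=\frac L{2\rho}\Big(|x-z|^2-\min_{z'\in Z}|x-z'|^2\Big)\ge\frac L{2\rho}\big(|x-z|^2-\epsilon^2\rho^2\big).$$

For any $z_1,\dots,z_m$, a volume bound gives $\Pr\{\min_i|X-z_i|\le\theta\rho\}\le m\theta^q$. Therefore,

$$\mathrm E\min_i|X-z_i|^2\ge\rho^2\int_0^{m^{-1/q}}2\theta(1-m\theta^q)\,d\theta=\frac q{q+2}\rho^2m^{-2/q}.$$

The expected gap is thus at least $\frac12(\frac13-\frac1{16})L\rho m^{-2/q}>\frac18L\rho m^{-2/q}$. ∎

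### EC.3. Proof of Theorem 3

**Part (i).** For $p$ decisions with outputs in $[0,1]$, median elimination returns a $\delta_R$-good decision with probability at least $1-\alpha_R$ using $O(p\,\delta_R^{-2}\log(1/\alpha_R))$ replications (Even-Dar et al. 2006). Take $\alpha_R=\alpha/3$, $\delta_R=\alpha\delta/3$, and the smallest $m$ with $\gamma_m\le\alpha\delta/3$. Then $m=O(\delta^{-q/s})$, and Corollary 1 gives (1).

**The hard instances.** We use the standard device of placing a best-arm problem (Mannor and Tsitsiklis 2004) in each of many cubes. Fix a smooth $\phi:\mathbb R^q\to[0,1]$ that is supported in the open unit cube and equals one on a set of volume at least $1/2$. Let $\eta=2\delta\le1/4$.

Divide the inscribed cube into $M$ congruent cubes with side $h$ and lower corners $v_1,\dots,v_M$. For $\theta\in\{1,\dots,p\}^M$, let the outputs be Bernoulli with means

$$\mu_j(x)=\frac12+\eta\sum_{i=1}^M\mathbf 1\{\theta_i=j\}\,\phi\Big(\frac{x-v_i}h\Big).$$

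The gradients are $O(\eta/h)$. The first-order Taylor remainder over a distance $d$ is $O(\eta\min\{d/h,d^2/h^2\})$, which is $O(\eta d^s/h^s)$. Hence Assumption 3 holds if $\eta\le c_0h^s$ for a suitable $c_0>0$. For small $\delta$, we can therefore take $M\ge c_1\delta^{-q/s}$.

Draw $\theta$ uniformly. Let $\hat\theta_i$ be the decision that the returned policy makes at a uniform point of the part of cube $i$ where its bump equals one. There, every decision other than $\theta_i$ has gap $2\delta$. Validity therefore implies

$$\frac1M\sum_i\Pr\{\hat\theta_i=\theta_i\}\ge1-2\alpha>\frac34. \tag{9}$$

For $0\le\eta'\le\eta\le1/4$, the relative entropy between Bernoulli$(1/2)$ and Bernoulli$(1/2+\eta')$ is at most $4\eta^2$ in either direction. Let $N_{ij}$ count the replications of decision $j$ in cube $i$, and let $N_i=\sum_jN_{ij}$.

**Part (ii).** Put $n_0=p/(128\eta^2)$. Suppose the expected total effort is at most $Mn_0/8$ on every instance. Markov's inequality gives $M^{-1}\sum_i\Pr\{N_i>n_0\}\le1/8$.

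Fix $i$ and all coordinates of $\theta$ other than $\theta_i$. Modify the procedure so that it aborts just before $N_i$ would exceed $n_0$. Let $P_j$ be the law of the modified experiment when $\theta_i=j$, and let $P_0$ be its law when cube $i$ has no bump. The chain rule gives $\mathrm{KL}(P_0\|P_j)\le4\eta^2\mathrm E_0N_{ij}$.

Let $A_j$ be the event that the procedure finishes without aborting and $\hat\theta_i=j$. These events are disjoint. By the inequalities of Pinsker and Jensen,

$$\frac1p\sum_jP_j(A_j)\le\frac1p+\frac1p\sum_j\sqrt{2\eta^2\mathrm E_0N_{ij}}\le\frac12+\sqrt{2\eta^2n_0/p}=\frac58.$$

For the original procedure, this means $\Pr\{\hat\theta_i=\theta_i,\ N_i\le n_0\}\le5/8$. The left side of (9) is then at most $3/4$, a contradiction. Some instance thus requires more than $Mp/(1024\eta^2)$ replications in expectation.

**Part (iii).** Suppose $N$ replications are allocated in advance, possibly at random. Define $P_j$ and $P_0$ as above, without aborting. The allocation is independent of $\theta$. Given the other coordinates, the mutual information between $\theta_i$ and the data is therefore at most

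$$\frac1p\sum_j\mathrm{KL}(P_j\|P_0)\le\frac{4\eta^2\,\mathrm EN_i}p.$$

Fano's inequality, averaged over $i$, and (9) yield

$$\frac34\log p\le\frac{4\eta^2N}{Mp}+\log2.$$

For $p\ge4$, this gives $N\ge Mp\log p/(16\eta^2)$. For $p\in\{2,3\}$, use part (ii). ∎

### EC.4. Proof of Theorem 4

Rescale so that $\rho=1$ and $L+\kappa=1$. Constants below depend only on $q$.

**Reduction to second differences.** For each $j$ and $x'\in\mathcal X$, the function

$$P_{j,x'}(x)=\mu_j(x')+\langle g_j(x'),x-x'\rangle-\frac\kappa2|x-x'|^2+\frac\kappa2|x|^2$$

is affine, with slope of norm at most one. Hence $U=\sup_{j,x'}P_{j,x'}$ is convex and 1-Lipschitz on $\mathbb R^q$. By Assumption 3, $U(x)=V(x)+\kappa|x|^2/2$ on $\mathcal X$. Define

$$S(y,h)=U(y+h)+U(y-h)-2U(y)\in[0,2|h|].$$

The function $U-P_{j,x'}$ is nonnegative on $\mathbb R^q$, is at least $\Delta_j$ on $\mathcal X$, and equals $\Delta_j(x')$ at $x'$. It has the same second differences as $U$. Consequently,

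$$\Delta_j(x)\le2\Delta_j(x')+S(x',x-x').$$

If $X'$ is the design point nearest to $X$, it follows that

$$\mathrm E\Delta\le2\bar\varepsilon_R+\mathrm ES(X',X-X'). \tag{10}$$

For a convex 1-Lipschitz function $f$ on $\mathbb R$,

$$\int\big[f(u+r)+f(u-r)-2f(u)\big]\,du=r^2\big(f'(\infty)-f'(-\infty)\big)\le2r^2.$$

Applying this on lines parallel to $h$ gives

$$\int_{B(2)}S(y,h)\,dy\le C|h|^2. \tag{11}$$

**Distant neighbors.** Take any $m+1$ points $x_i\in B(1)$. Let $x_i'$ be any nearest neighbor of $x_i$ among the others, and put $d_i=|x_i-x_i'|$ and $S_i=S(x_i',x_i-x_i')$.

Fix $0<r\le2$, and consider the indices with $r\le d_i<2r$. The open balls of radius $r/2$ about these $x_i$ are disjoint and lie in $B(2)$. For $y$ in the ball about $x_i$, subtract from $U$ a supporting affine function at $y$. This gives a convex $U_y\ge0$ with $U_y(y)=0$.

Both $x_i$ and $2x_i'-x_i$ are within $5r$ of $y$. They therefore lie in the convex hull of the points $y\pm5\sqrt q\,r\,\mathbf e_k$, where the $\mathbf e_k$ are the coordinate vectors. Hence

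$$S_i\le U_y(x_i)+U_y(2x_i'-x_i)\le2\sum_{k=1}^qS(y,5\sqrt q\,r\,\mathbf e_k).$$

Integrating over the disjoint balls and using (11) gives $\sum_{i:\,r\le d_i<2r}S_i\le Cr^{2-q}$. Because $q\ge3$, summing over $r=r_0,2r_0,4r_0,\dots$ gives

$$\sum_{i:\,d_i\ge r_0}S_i\le Cr_0^{2-q}.$$

This bound holds in particular when ties are resolved to maximize each $S_i$. With that choice, the pairs $(d_i,S_i)$ computed from $X_1,\dots,X_m,X$ are exchangeable. Therefore,

$$\mathrm E\big[S(X',X-X')\mathbf 1\{|X-X'|\ge r_0\}\big]\le Cr_0^{2-q}/m. \tag{12}$$

**Parts (i) and (ii).** The event $|X-X'|<r_0$ contributes at most $2r_0$ to the last term of (10). Taking $r_0=m^{-1/(q-1)}$ in (12) proves (i).

If the density is at most $\bar f$, then by (11) the same event contributes at most

$$m\,\mathrm E\big[S(X_1,X-X_1)\mathbf 1\{|X-X_1|<r_0\}\big]\le m\bar f^2\int_{|h|<r_0}\int_{B(1)}S(y,h)\,dy\,dh\le Cm\bar f^2r_0^{q+2}.$$

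Taking $r_0=m^{-1/q}$ proves (ii).

**Part (iii).** Let $h=m^{-1/(q-1)}/6$, and let $\mathcal F$ be uniform on $[0,1]^{q-1}\times[-h,h]$. Take $\mu_1(x)=x^{(q)}$, the last coordinate, and $\mu_2=0$. Fix $x$ with $x^{(q)}\ge h/2$; such points have probability $1/4$.

Let $A$ consist of the points with negative last coordinate whose first $q-1$ coordinates are within Euclidean distance $h$ of those of $x$. Within the slab, $A$ lies in the ball $A'$ of radius $3h$ about $x$. Moreover, $\mathcal F(A)\ge c/m$ and $\mathcal F(A')\le(6h)^{q-1}=1/m$.

The probability that exactly one design point falls in $A'$, and that this point falls in $A$, is

$$m\mathcal F(A)\big(1-\mathcal F(A')\big)^{m-1}\ge c/e.$$

On that event, the classifier returns decision 2 and incurs a gap of at least $h/2$. Rescaling the slab into $B(\rho)$ and the slope to $L$ completes the proof. ∎

### EC.5. Proof of Theorem 5

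**The value of the program.** Write each norm in the first term of $\Phi$ as a maximum of inner products. The minimax theorem for bilinear functions on compact convex sets gives

$$\min_W\Phi(W)=\max_{u_1,\dots,u_n\in B(\rho)}\ \min_W\ \frac1n\sum_{k,i}W_{ki}\Big(\langle u_i,X_i-X_k\rangle+\tfrac14|X_i-X_k|^2\Big).$$

Fix the $u_i$, and put $y_i=X_i+u_i\in B(2\rho)$. Because $n$ is even, perfect matchings are feasible. A matched pair $\{i,k\}$ contributes to the double sum

$$\langle u_i-u_k,X_i-X_k\rangle+\tfrac12|X_i-X_k|^2\le\tfrac12|y_i-y_k|^2.$$

Among any $l\ge2$ points of $B(2\rho)$, the smallest distance $d$ is at most $8\rho l^{-1/q}$. Indeed, the open balls of radius $d/2$ about the points are disjoint and lie in $B(4\rho)$. Repeatedly matching the closest remaining pair of the $y_i$ therefore shows that

$$\min_W\Phi(W)\le\frac{32\rho^2}n\sum_{l=2,4,\dots,n}l^{-2/q}\le\frac{16q}{q-2}\rho^2n^{-2/q}\le48\rho^2n^{-2/q}. \tag{13}$$

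**Expected gap.** For the analysis, run R&S at $X_n$ as well. Then $\Gamma_1,\dots,\Gamma_n$ are exchangeable and $\Gamma_n=\Delta$. Because $\sigma$ is a permutation, $\sum_kV(X_k)=\sum_kV(X_{\sigma(k)})$. Given the covariates, $\sigma$ is independent of the selections. With $\bar g$ as in the proof of Theorem 2, Assumption 3 gives

$$\mathrm E\Delta=\frac1n\sum_k\mathrm E\Gamma_k\le\varepsilon_R+\mathrm E\,\frac1n\sum_{k,i}W_{ki}\Big(\langle\bar g(X_i),X_i-X_k\rangle+\frac\kappa2|X_i-X_k|^s\Big).$$

By (13), the inner products contribute at most $48L\rho n^{-2/q}$. By (13) and Jensen's inequality, the remaining terms contribute at most

$$\frac\kappa2\big(192\rho^2n^{-2/q}\big)^{s/2}\le96\kappa\rho^sn^{-s/q}.$$

Since $n>m$, the stated bound follows.

**Coverage.** Let $l=\lceil(1-\alpha)n\rceil$. Because $\alpha n\ge2$, we have $l\le n-2=m-1$. The $l$th smallest internal gap is at least the $l$th smallest of all $n$ gaps. By exchangeability, $\Gamma_n$ is at most the latter with probability at least $l/n\ge1-\alpha$. ∎
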